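# A Short Proof of the Fibonacci Delay Bound for Chunk-based Peer-to-Peer Streaming

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many peers can receive every chunk of an unending live stream within delay $t$? Bianchi, Blefari Melazzi, Bracciale, Lo Piccolo and Salsano bounded this number by a sum of $k$-step Fibonacci numbers. In their model, every node uploads at an integer multiple $U$ of the stream rate, each peer feeds at most $k$ neighbors, and each copy of a chunk is sent store-and-forward by a single node. We prove their bound with one pigeonhole step and one injection: the peers reached by a suitable chunk have distinct addresses, and the bound is the number of possible addresses. The proof covers arbitrary sharing of the upload bandwidth and needs no identity on Fibonacci sums. When $k$ is a multiple of $U$ and downlinks are unconstrained, the same addresses give a short greedy construction that attains the bound at any given integer delay.

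## I. Introduction

In a chunk-based peer-to-peer (P2P) streaming system, a peer may relay a piece of the stream only after receiving all of it. Upload time therefore accumulates at every hop, and limits the audience that can be served within a given delay.

Bianchi et al. [1] quantified this limit for homogeneous networks with normalized upload bandwidth $U$ and $k$ neighbors per peer. Their bound is a sum of $U$ partial sums of the $k$-step Fibonacci sequence. They also report that it is attained when $k$ is a multiple of $U$, once a scheduling question that they call the *tree intertwining problem* is solved. Both proofs are deferred to a technical report, and they describe the second as complex.

This paper asks what the bound counts, and uses the answer as the proof. It counts words of positive integers whose first letter is at most $U$, whose other letters are at most $k$, and whose sum is at most $t$. Such a word names a peer: $(2,1,3)$ is the third peer served by the first peer served by the second peer served by the source. Because this labelling applies to any schedule, we never have to serialize a schedule, identify an optimal tree, or solve a recurrence for its size. The two theorems below are due to [1]; our contribution is their proofs.

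Section II explains what a proof has to handle. Section III states the model and proves the bound, and is complete on its own. Section IV proves attainability for $k$ a multiple of $U$, and Section V works through an example. Section VI discusses earlier work, and Section VII concludes.

## II. Motivation

Let the time unit be the time needed to send one chunk at full upload rate. A new chunk then appears every $U$ units. Two features of the problem need attention.

### A. Sharing of the uplink

A node may send several copies at once, interrupt them, or mix different chunks. We do not compare these strategies. We number the copies of a chunk in the order in which they are *completed*. Under every strategy, completing $i$ copies takes at least $i$ units.

### B. Competition among chunks

The bound is false for an isolated chunk. Take $U=1$ and $k=2$. In two units the source can serve two peers and the first of them can serve a third, whereas the bound at $t=2$ is $2$. The source achieves this by taking time from the next chunk.

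In [1, Sec. II-B], such behavior is excluded by asking the source to finish each chunk before the next appears. We do not need this rule. The source cannot favor every chunk, and one unfavored chunk is enough for the proof.

## III. Stream diffusion metric: the bound and its proof

Let $U$ and $k$ be positive integers. Chunk $c=1,2,\dots$ becomes available at the source at time $(c-1)U$. The network may be finite or infinite. We use the model of [1], in the following explicit form.

* **Bandwidth.** Each node, including the source, uploads at most $x$ chunks' worth of data in any interval of length $x$. Downlinks are unconstrained and propagation delays are neglected.
* **Store-and-forward.** A peer obtains a chunk by receiving a complete copy from one node. A node can start sending a chunk only when it holds all of it.
* **Neighbors.** Each peer sends chunks to at most $k$ peers.

Let $d(c,p)$ be the time from the generation of chunk $c$ to its first complete reception by peer $p$, with $d(c,p)=\infty$ if there is none. The *stream diffusion metric* is

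$$N(t)=\bigl|\{p:\ d(c,p)\le t\ \text{ for every } c\}\bigr|.$$

### A. The bound on $N(t)$

The $k$-step Fibonacci numbers are given by $F_k(n)=0$ for $n\le0$, $F_k(1)=1$, and $F_k(n)=\sum_{i=1}^kF_k(n-i)$ for $n>1$. Put $S_k(n)=\sum_{i=1}^nF_k(i)$, which is $0$ for $n\le 0$.

**Theorem 1** ([1, Theorem 1]). *In the above model, for every schedule and every real $t\ge0$,*

$$N(t)\ \le\ \overline N(t):=\sum_{j=1}^{U}S_k(\lfloor t\rfloor-j+1).$$

*Proof.* Call a delivery of a chunk to a peer *timely* if it is that peer's first reception of the chunk and its delay is at most $t$. Throughout, break ties arbitrarily.

*Step 1: choose a chunk.* Take an integer $M>t$. All timely deliveries of the first $M$ chunks occur in an interval of length $(M-1)U+t<M(U+1)$. Hence, for one of these chunks, the source makes at most $U$ timely deliveries. Fix that chunk.

*Step 2: label the peers.* Let each node number its timely deliveries of the chunk $1,2,\dots$ in order of completion. Delivery number $i$ ends at least $i$ units after the sender obtained the chunk, since the sender has uploaded $i$ full copies in the meantime.

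A peer counted by $N(t)$ gets the chunk through a chain of timely deliveries starting at the source. Its *address* is the word $a=(a_0,\dots,a_h)$, $h\ge0$, of the numbers along this chain. Adding up the delays shows that

$$1\le a_0\le U,\qquad 1\le a_1,\dots,a_h\le k,\qquad a_0+\dots+a_h\le t. \tag{1}$$

Following the address from the source recovers the peer. So $N(t)$ is at most the number of words satisfying (1).

*Step 3: count the words.* There are $F_k(n+1)$ words over $\{1,\dots,k\}$ with sum $n$: the empty word accounts for $n=0$, and deleting the last letter gives the defining recurrence. The number of words in (1) with $a_0=j$ is therefore

$$\sum_{n=0}^{\lfloor t\rfloor-j}F_k(n+1)=S_k(\lfloor t\rfloor-j+1).$$

Summing over $j=1,\dots,U$ gives $\overline N(t)$. ∎

### B. Scope of the proof

Only the first $\lfloor t\rfloor+1$ chunks are used. If the source is required to send each chunk to at most $U$ peers, Step 1 can be dropped and the stream may have any positive length. The proof does not restrict the number of neighbors of the source, and it allows a peer to change its $k$ neighbors from one chunk to the next.

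Steps 1 and 2 also apply with no limit on neighbors. In that case there are $2^n$ words of positive integers with sum at most $n$, since the partial sums of a word form an arbitrary subset of $\{1,\dots,n\}$. For integer $t\ge U$ this gives the closed form of [1]:

$$N(t)\le\sum_{j=1}^U2^{t-j}=2^t(1-2^{-U}).$$

## IV. Attaining the bound

To reach equality, we use every address for every chunk. The difficulty is that a peer must not be asked to relay two chunks at once, or to serve more than $k$ neighbors in total. This is the tree intertwining problem of [1].

**Theorem 2.** *Let $k$ be a multiple of $U$, and let $t\ge1$ be an integer. In the model of Section III, there is a schedule on $P=\overline N(t)$ peers that delivers every chunk to every peer within delay $t$. In this schedule the source also has at most $k$ neighbors.*

The proof occupies the next two subsections.

### A. From addresses to a schedule

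Let $W$ be the set of words satisfying (1), so that $|W|=P$. Write $|a|$ for the sum of the letters of $a$. The *children* of $a$ are the words obtained by appending one of the letters $1,\dots,\ell(a)$, where

$$\ell(a)=\min(k,\ t-|a|).$$

A word is the child of at most one word, and $(1)$ is the child of none. Hence

$$\sum_{a\in W}\ell(a)<P. \tag{2}$$

We use $k/U$ trees, indexed by $r=0,\dots,k/U-1$. Tree $r$ is specified by a bijection $\pi_r$ from $W$ to the peers, and it carries the chunks generated at times $g\equiv rU\pmod k$. Call the interval $[x-1,x]$ *slot $x$*.

The chunk generated at time $g$ is sent to $\pi_r(a)$, at full rate, in slot $g+|a|$. The sender is the source if $a$ has one letter, and otherwise the peer assigned by $\pi_r$ to the parent of $a$. This respects store-and-forward, and all delays are at most $t$. The source sends this chunk only during slots $g+1,\dots,g+U$, so its transmissions do not overlap. It has at most $U$ receivers per tree, and so at most $k$ in all.

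Call a pair $(r,a)$ a *role*. The peer holding it has $\ell(a)$ fixed receivers. It transmits once in each period of $k$ slots at each residue in

$$I(r,a)=\{\,rU+|a|+i \bmod k:\ 1\le i\le\ell(a)\,\},$$

an arc of $\ell(a)$ points on the cycle $\mathbb Z_k$.

It suffices to choose the bijections so that *the roles held by any one peer have disjoint arcs*. Each peer then sends at most one chunk per slot. It also has at most $k$ receivers, because the lengths of its arcs sum to at most $k$.

### B. Intertwining the trees

Process the roles with nonempty arcs from longest to shortest. Give each role to a peer holding no role whose arc meets the new one. To see that such a peer exists, we show that the current arc, of length $L\ge1$, meets fewer than $P$ earlier arcs.

Every earlier arc belongs to a word $b$ with $\ell(b)\ge L$. For fixed $b$, the arcs $I(r,b)$ are rotations of one arc by distinct elements of $\mathbb Z_k$. So at most $\min(k,\ \ell(b)+L-1)$ of them meet the current arc. There are two cases.

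* If $\ell(b)=k$, this number is at most $\ell(b)$.
* If $L\le\ell(b)<k$, then $|b|=t-\ell(b)$. Let $b'$ be the child of $b$ with last letter $\ell(b)-L+1$. Then $|b'|=t-L+1$, so $\ell(b')=L-1$, and the number is at most $\ell(b)+\ell(b')$.

The words $b'$ are distinct, because their parents are. None of them is one of the words $b$, because $\ell(b')<L$. The total is therefore at most $\sum_{a\in W}\ell(a)$, which is less than $P$ by (2). Thus the procedure never gets stuck.

Finally, every nonempty arc of tree $r$ contains the residue $rU+t$: it is either the whole cycle or ends at that point. So no peer has received two roles in the same tree. Complete each $\pi_r$ to a bijection by assigning the childless words to the peers not yet used in tree $r$. Their arcs are empty and create no conflict. This proves Theorem 2. ∎

## V. A worked example

Take $U=2$, $k=4$ and $t=4$. The table lists all addresses, written without commas, together with an assignment produced by the greedy rule. Residues modulo $4$ are written $1,\dots,4$.

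| Sum | Addresses | Arc, tree 0 | Peers, tree 0 | Arc, tree 1 | Peers, tree 1 |
|---|---|---|---|---|---|
| 1 | 1 | 2, 3, 4 | $p_1$ | 4, 1, 2 | $p_2$ |
| 2 | 2, 11 | 3, 4 | $p_3,p_4$ | 1, 2 | $p_3,p_4$ |
| 3 | 12, 21, 111 | 4 | $p_5,p_6,p_7$ | 2 | $p_5,p_6,p_7$ |
| 4 | 13, 22, 112, 121, 211, 1111 | empty | $p_2,p_8,\dots,p_{12}$ | empty | $p_1,p_8,\dots,p_{12}$ |

The cumulative numbers of addresses are $1,3,6,12$. For $k=2$ only the address 13 disappears, leaving $1,3,6,11$. Both sequences agree with the values tabulated in [1].

## VI. Related work

The closest work is [1], to which we owe the model, the metric, the bound, and the periodic forest of Section IV-A. A journal paper by the same authors [2] also treats serial transmission over such forests. The inequality at the start of Step 2 is theirs as well. In [1] it is part of the property on which the proof is said to rest, namely that serial transmission is the only optimal way to serve one's neighbors.

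We use the inequality alone and apply it to the given schedule. The limit of $U$ copies at the source is derived for one chunk, instead of being required of all chunks. The formula for $\overline N(t)$ is read off from the first letter of an address, whereas [1, Sec. IV] reaches it through a piecewise recurrence and a rearrangement of sums. We were unable to consult the technical report cited in [1] or the full text of [2], so this comparison rests on the account of the arguments given in [1].

For a single message sent in synchronous rounds, Fibonacci-type bounds for bounded-degree networks are classical [3], [4]. So is the use of a universal tree labelled by earliest arrival times [5]. Our addresses are a version of that idea, applied to arbitrary bandwidth sharing. The count in Step 3 is the standard enumeration of compositions with bounded parts, and Section IV-B uses ordinary greedy coloring of circular arcs. The point specific to that section is the use of the child $b'$ to pay for the extra conflicts of $b$.

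Without a limit on neighbors, Liu [6] obtained the logarithmic delay bound and the snow-ball algorithm. Luo [7] turned that algorithm into a periodic multi-tree schedule with $O(\log^2 P)$ neighbors per peer. Mundinger, Weber and Weiss [8] relate uplink sharing to serial broadcasting for file dissemination. Mathieu [9] studies heterogeneous bandwidths, and also a model in which several senders cooperate on one copy of a chunk. Such cooperation lies outside the model considered here.

## VII. Conclusions

For a homogeneous store-and-forward network with one sender per copy, the Fibonacci bound is a count of addresses. Some chunk leaves the source in at most $U$ timely copies, and the peers it reaches in time have distinct addresses. This proves the bound for all positive integers $U$ and $k$ and all real $t\ge0$. When $k$ is a multiple of $U$, a greedy assignment of the same addresses attains it at any given integer delay. We make no claim about attainability for other values of $k$.

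## References

[1] G. Bianchi, N. Blefari Melazzi, L. Bracciale, F. Lo Piccolo and S. Salsano, "Fundamental delay bounds in peer-to-peer chunk-based real-time streaming systems," arXiv:0902.1394, 2009.

[2] G. Bianchi, N. Blefari Melazzi, L. Bracciale, F. Lo Piccolo and S. Salsano, "Streamline: an optimal distribution algorithm for peer-to-peer real-time streaming," *IEEE Trans. Parallel Distrib. Syst.*, vol. 21, 2010.

[3] J.-C. Bermond, P. Hell, A. L. Liestman and J. G. Peters, "Broadcasting in bounded degree graphs," *SIAM J. Discrete Math.*, vol. 5, 1992.

[4] R. M. Capocelli, L. Gargano and U. Vaccaro, "Time bounds for broadcasting in bounded degree graphs," in *Graph-Theoretic Concepts in Computer Science (WG '89)*, Springer, 1990.

[5] R. M. Karp, A. Sahay, E. E. Santos and K. E. Schauser, "Optimal broadcast and summation in the LogP model," in *Proc. ACM SPAA*, 1993.

[6] Y. Liu, "On the minimum delay peer-to-peer video streaming: how realtime can it be?" in *Proc. ACM Multimedia*, 2007.

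[7] J. Luo, "SNAP: SNowbAll multi-tree Pushing for peer-to-peer media streaming," arXiv:1009.2282, 2010.

[8] J. Mundinger, R. Weber and G. Weiss, "Optimal scheduling of peer-to-peer file dissemination," *J. Scheduling*, vol. 11, pp. 105–120, 2008.

[9] F. Mathieu, "Heterogeneity in distributed live streaming: blessing or curse?" arXiv:0909.1792, 2009.
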